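# A SHORT PROOF OF THE ROBINS–RITOV THEOREM ON SAMPLING WITH UNKNOWN SELECTION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider estimation of the mean of a binary outcome that is missing at random given a covariate uniformly distributed on a cube. The outcome regression and the selection probability are unknown measurable functions, the latter bounded away from zero. Robins and Ritov showed that no estimator is uniformly consistent, that none converges at every law faster than a certain logarithmic rate, and that a consistent estimator exists if the regression is Riemann integrable. We give a short proof of all three statements, including the local forms of the first two. One deterministic perturbation and the Riemann–Lebesgue lemma rule out uniform consistency. Baire's theorem then rules out every pointwise rate, however slow. A histogram estimator is consistent for every measurable regression.

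## 1. INTRODUCTION

When units are selected with known probabilities bounded away from zero, the Horvitz–Thompson estimator$^{1}$ recovers the mean of a bounded outcome at rate $n^{1/2}$, however irregularly selection and outcome depend on the covariates. Robins and Ritov$^{2}$ showed that an analyst who does not use these probabilities has no comparable guarantee. Their Theorem 3 underlies both their criticism of the likelihood principle and their curse of dimensionality appropriate asymptotics. Our purpose is to simplify its proof.

Write $p(x)$ for the mean outcome and $\pi(x)$ for the selection probability at covariate value $x$. The idea is to multiply $\pi(x)$ by $1+\delta\cos(\omega\cdot x)$ and divide $p(x)$ by the same factor. The cosine enters the likelihood of one observation linearly, so its effect on any fixed event vanishes as the frequency $\omega$ grows. It enters the mean $\int p$ through a strictly convex function, so its effect on the mean persists. Hence no estimator is uniformly consistent on any neighbourhood. By Baire's theorem, however, an estimator that achieved a given rate at every law would be uniformly consistent on some neighbourhood.

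The original proof, modelled on Ritov and Bickel,$^{3}$ divides the covariate space into small bins, places a prior on random signs attached to the bins, and bounds the probability that two observations share a bin. To obtain a single law at which convergence is slow, it superposes infinitely many such constructions with summable weights and analyses a Bayes risk. The shortest later argument we know is in Section 2.1 of Ritov *et al.*,$^{4}$ which is related to the lower bounds of Robins *et al.*$^{5}$ It keeps the bins, the random signs and the bound on shared bins, and it treats only the failure of uniform consistency over the whole model. Aronow *et al.*$^{6}$ also explain the theorem through bins. Our lower bounds need no bins, prior or superposition. The original proof of the consistency statement is already short; ours is of similar length and removes an assumption.

Several ingredients are borrowed. Hiding bias in correlated fine-scale variation of $p$ and $\pi$ is the idea of references 2 and 3. Comparing error probabilities at two laws is Le Cam's testing argument, and studying estimability through the probabilities of fixed finite-sample events goes back to Le Cam and Schwartz.$^{7}$ We use Baire's theorem as in the usual proof of the uniform boundedness principle. Category arguments were applied to Bayes estimates by Freedman$^{8}$ and, recently, to conditional independence testing by Boeken *et al.*$^{9}$ Arbitrarily slow convergence and the $L_1$ consistency of histograms are both familiar from density estimation.$^{10}$

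In Section 2 we define the model. In Section 3 we state the theorem and check that it contains the version in reference 2. The complete proof is in the Appendix.

## 2. THE SEMI-PARAMETRIC MODEL

Fix $k\ge1$ and $0<\sigma<1$. Let $X$ be uniform on $[0,1]^k$. Given $X$, let $Y$ and $R$ be independent Bernoulli variables with means $p(X)$ and $\pi(X)$. The data are $n$ independent copies of $O=(X,R,RY)$.

A *law* is a pair $\theta=(p,\pi)$ of measurable functions with $0<p<1$ and $\sigma\le\pi\le1$. The set $\mathcal M$ of all laws is the model $\mathcal M(p,\pi)$ of reference 2. The target is
$$\psi(\theta)=E_\theta(Y)=\int p(x)\,dx .$$
With respect to Lebesgue measure times counting measure, one observation has density
$$
f_\theta(o)=\begin{cases}
\pi(x)p(x), & o=(x,1,1),\\
\pi(x)-\pi(x)p(x), & o=(x,1,0),\\
1-\pi(x), & o=(x,0,0).
\end{cases}\tag{1}
$$

An *estimator* is a sequence of measurable functions $\hat\psi_n$ of $(O_1,\dots,O_n)$. Let $V$ be the Banach space of pairs of bounded measurable functions on the cube, with norm
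$$\|(p,\pi)\|=\sup_x\max\{|p(x)|,|\pi(x)|\}.$$
A *neighbourhood* is a set $\{\theta\in\mathcal M:\|\theta-\theta_0\|<\varepsilon\}$ with $\theta_0\in\mathcal M$ and $\varepsilon>0$.

## 3. NON-EXISTENCE OF A RATE OF CONVERGENCE

**Theorem 1.** Let $B$ be any neighbourhood in $\mathcal M$.

(i) For every estimator and every sequence $a_n\to\infty$, there is a law $\theta\in B$ such that
$$P_\theta\{a_n|\hat\psi_n-\psi(\theta)|>1\}>1/3\quad\text{for infinitely many }n.$$

(ii) There is an $\eta>0$, depending only on $B$, such that for every estimator and every $n$,
$$\sup_{\theta\in B}P_\theta\{|\hat\psi_n-\psi(\theta)|>\eta\}\ge1/2 .$$

(iii) There is an estimator with $E_\theta|\hat\psi_n-\psi(\theta)|\to0$ for every $\theta\in\mathcal M$.

*Remark 1.* The three parts imply the corresponding parts of Theorem 3 of reference 2, together with the local forms in the remark that follows it. There, (i) is stated for sequences with $a_n/\{(\log\log n)^2\log n\}\to\infty$, and (iii) for Riemann integrable $p$. The condition $a_n\to\infty$ cannot be dropped, since by (iii) the conclusion of (i) fails for bounded sequences.

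*Remark 2. Continuous laws.* Parts (i) and (ii) remain true if we admit only laws that are continuous wherever the centre of $B$ is continuous. The theorem therefore holds in the submodel with continuous $p$ and $\pi$. It also holds in the submodel with finitely many discontinuities considered in Section 4 of reference 2.

*Remark 3. Laws that vary with the sample size.* For every estimator there is a sequence of laws, one for each $n$ and all with the same mean, along which the estimator is inconsistent. This is the refinement in Remark 2 of reference 2. We verify this and the preceding remark at the end of the Appendix.

We also recover the consequence for designed studies, Corollary 3 of reference 2.

**Corollary 1.** Suppose that $\pi$ is known but that the estimator is the same function of the data for every $\pi$. Then the estimator is not consistent uniformly over the pairs $(p,\pi)\in\mathcal M$. Moreover, for every $a_n\to\infty$ there is a pair at which $a_n|\hat\psi_n-\psi|$ does not tend to zero in probability.

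*Proof of Corollary 1.* Such a procedure is an estimator in $\mathcal M$, so parts (i) and (ii) apply. ∎

## APPENDIX

Beyond elementary integration theory, we use two textbook facts.$^{11}$

*Riemann–Lebesgue lemma.* If $g$ is integrable on $[0,1]^k$, then $\int g(x)\cos(\omega\cdot x)\,dx\to0$ as $|\omega|\to\infty$ in $\mathbb R^k$.

*Baire's theorem.* If an open ball of a Banach space is a countable union of relatively closed sets, then one of these sets contains an open ball.

### Proof of Theorem 1

Move the centre of $B$ slightly along the segment toward the constant pair $(1/2,(1+\sigma)/2)$. At the new point, $p$, $1-p$, $\pi-\sigma$ and $1-\pi$ are bounded away from zero, so every sufficiently close element of $V$ is a law in $B$. Shrinking $B$ only strengthens (i) and (ii). We may therefore assume that $B$ is an open ball of $V$.

**Part (ii).** Let $\theta=(p,\pi)$ be the centre of $B$, and choose $\delta\in(0,1)$ with $\delta/(1-\delta)$ less than its radius. For every $\omega\in\mathbb R^k$ the pair
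$$
\theta_\omega=\left(\frac{p(x)}{1+\delta\cos(\omega\cdot x)},\ \ \pi(x)\{1+\delta\cos(\omega\cdot x)\}\right)\tag{2}
$$
is within $\delta/(1-\delta)$ of $\theta$, and so lies in $B$. We let $|\omega|\to\infty$ with $n$ fixed.

*The mean moves.* For $|t|<1$ we have $1/(1+t)=1-t+t^2/(1+t)\ge1-t+t^2/2$. Hence, by the Riemann–Lebesgue lemma,
$$
\psi(\theta_\omega)\ge\int p(x)\Big[1-\delta\cos(\omega\cdot x)+\frac{\delta^2}{4}\{1+\cos(2\omega\cdot x)\}\Big]dx\ \longrightarrow\ \Big(1+\frac{\delta^2}{4}\Big)\psi(\theta).
$$
Put $\eta=\delta^2\psi(\theta)/10>0$. Then $\psi(\theta_\omega)>\psi(\theta)+2\eta$ for large $|\omega|$.

*The probability of each event converges.* The perturbation (2) leaves $\pi p$ unchanged. Thus $f_{\theta_\omega}(o)=f_\theta(o)+h(o)\cos(\omega\cdot x)$, where $h$ equals $0$, $\delta\pi(x)$ and $-\delta\pi(x)$ in the three cases of (1). For any event $A$ determined by $n$ observations,
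$$
P_{\theta_\omega}(A)=\int_A\prod_{i=1}^n\{f_\theta(o_i)+h(o_i)\cos(\omega\cdot x_i)\}\ \longrightarrow\ P_\theta(A).\tag{3}
$$
To see this, expand the product. The term without cosines gives $P_\theta(A)$. In each of the other $2^n-1$ terms, choose a factor $\cos(\omega\cdot x_i)$ and integrate first over $x_i$, taking the other cosines outside. The inner integral is bounded and tends to zero by the Riemann–Lebesgue lemma. The other cosines are at most one in absolute value, so the term tends to zero by bounded convergence.

Now take $A=\{|\hat\psi_n-\psi(\theta)|\le\eta\}$. For large $|\omega|$, the event $A$ implies $|\hat\psi_n-\psi(\theta_\omega)|>\eta$. Hence, by (3),
$$
P_\theta\{|\hat\psi_n-\psi(\theta)|>\eta\}+P_{\theta_\omega}\{|\hat\psi_n-\psi(\theta_\omega)|>\eta\}\ \ge\ 1-P_\theta(A)+P_{\theta_\omega}(A)\ \longrightarrow\ 1.\tag{4}
$$
Both laws lie in $B$, which proves (ii).

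**Part (i).** For $\theta\in B$ let
$$
q_n(\theta)=P_\theta\{a_n|\hat\psi_n-\psi(\theta)|>1\}=\int 1\{a_n|\hat\psi_n-\psi(\theta)|>1\}\prod_{i=1}^n f_\theta(o_i).
$$
Since $\psi(\theta)$ and $f_\theta(o)$ are continuous in $\theta$, the integrand is lower semi-continuous in $\theta$. By Fatou's lemma, so is $q_n$. The sets
$$F_N=\{\theta\in B: q_n(\theta)\le1/3\text{ for all }n\ge N\}$$
are therefore closed in $B$.

If (i) were false, these sets would cover $B$, and by Baire's theorem some $F_N$ would contain an open ball $B'$. Let $\eta$ be the constant that (ii) assigns to $B'$, and choose $n\ge N$ with $a_n\eta\ge1$. Then
$$P_\theta\{|\hat\psi_n-\psi(\theta)|>\eta\}\le q_n(\theta)\le1/3\quad\text{for all }\theta\in B',$$
contradicting (ii).

**Part (iii).** Partition the cube into $J=J_n$ congruent subcubes, with $J\to\infty$ and $J/n\to0$. Let $C(x)$ be the subcube containing $x$. Estimate $u=\pi p$ and $\pi$ by the histograms
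$$
\hat u(x)=\frac Jn\sum_{i=1}^n R_iY_i\,1\{X_i\in C(x)\},\qquad \hat\pi(x)=\frac Jn\sum_{i=1}^n R_i\,1\{X_i\in C(x)\}.
$$
Set $\hat p=\hat u/\hat\pi$, with $0/0=0$, and $\hat\psi_n=\int\hat p$. Since $0\le\hat p\le1$ and $\pi(\hat p-p)=\hat p(\pi-\hat\pi)+(\hat u-u)$,
$$
\sigma|\hat\psi_n-\psi(\theta)|\le\int|\hat\pi-\pi|+\int|\hat u-u| .\tag{5}
$$
The variable $\hat u(x)$ has variance at most $J/n$, and its mean is the average $\bar u(x)$ of $u$ over $C(x)$. Therefore
$$E_\theta\int|\hat u-u|\le (J/n)^{1/2}+\int|\bar u-u| .$$
The last integral tends to zero for continuous $u$ by uniform continuity. It then does so for every integrable $u$, because continuous functions are dense in $L_1$ and averaging is an $L_1$ contraction. The same argument applies to $\hat\pi$, and (5) gives (iii). ∎

### Proof of Remarks 2 and 3

For Remark 2, replace $V$ by the subspace of pairs that are continuous at every continuity point of the original centre of $B$. This subspace is closed under uniform limits, so it is a Banach space. It contains the constants and is preserved by (2). The proofs of (i) and (ii) apply unchanged.

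For Remark 3, use the constant centre $\theta=(1/2,(1+\sigma)/2)$ in the proof of (ii). Restrict $\omega$ to the vectors $(jL,0,\dots,0)$, $j=1,2,\dots$, where $L$ is the period of the cosine. Then $\psi(\theta_\omega)$ does not depend on $j$. For each $n$, choose such a vector $\omega(n)$ for which the left side of (4) exceeds $1/2$. The two error probabilities in (4) cannot then both tend to zero as $n\to\infty$. The estimator is thus inconsistent along $\theta,\theta,\dots$ or along $\theta_{\omega(1)},\theta_{\omega(2)},\dots$, and each sequence has constant mean. ∎
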